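\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Convexity Proof of the Error Bound for\\ Cubic Spline Smoothing Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cubic spline smoothing compensation (CSSC) turns the discontinuous output of an ODE-RNN into a twice continuously differentiable interpolant. Its error bound has the sharp constants $5/384$ and $1/24$, and is derived from the Hall--Meyer analysis of cubic splines. We give a short, self-contained proof that compares the error with two explicit polynomials, using the mean value theorem and convexity. It needs no linear system, Hermite interpolant or Peano kernel. It also gives the sharp term that must be added to the bound when an endpoint condition, used in the original proof but missing from the statement, fails.
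\end{abstract}

\section{Introduction}
An ODE-RNN \citep{rubanova} models an irregularly sampled sequence by a hidden state that follows a differential equation between observations and is updated at each of them. The updates make the output jump. \citet{shi} remove the jumps by adding a piecewise cubic function, a construction they call \emph{Cubic Spline Smoothing Compensation (CSSC)}. Their main guarantee, Theorem~2 of that paper, bounds the interpolation error and its first derivative.

Their proof imports three results: a bound on the derivative of the error at the knots, pointwise estimates for Hermite interpolation, and a maximization that extracts the constants. These results carry most of the difficulty, especially for the constant $1/24$.

We replace all three by one observation. Consider the point where the error is steepest over the \emph{whole} time range, whether or not it is a knot. If the slope there were too large, it could not fall quickly enough to average to zero between the two neighboring observations. But it must average to zero, because the error vanishes at both. This gives $1/24$ directly, and a second comparison turns it into $5/384$.

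The original statement needs one correction. Its proof requires the second derivative of the error to vanish at both endpoints \citep[Lemma~4]{shi}. The stated hypotheses do not imply this, and without it the inequality can fail (Sec.~\ref{sec:counter}). We keep the stated hypotheses and prove the bound with an explicit endpoint term. Under the missing condition this term is zero, and we recover the original inequality with both of its constants.

\section{Related Work}
The classical error analysis of cubic splines goes back to \citet{sharma} and \citet{hall}; see \citet{deboor} for its general form. The error is split into a local Hermite interpolation error and a nonlocal part, and the latter is controlled at the knots through a diagonally dominant tridiagonal system. Bounding the two parts separately gives Hall's constants $5/384$ and $(9+\sqrt3)/216$.

The closest work is that of \citet{hallmeyer}, who lower the second constant to $1/24$ and show that both are optimal. They combine the knot estimates with pointwise Hermite bounds \citep{birkhoff} and maximize the sum. \citet{shi} follow this route for CSSC, although their appendix ends with $1/12$ in place of the stated $1/24$. For ordinary splines with inexact second derivatives at the endpoints, \citet{jarre} deduces our Eq.~(\ref{eq:value}), including its endpoint term, from the Hall--Meyer theorem and another tridiagonal estimate. That paper also records the known fact that natural splines are in general only second order accurate.

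Another line of work bounds derivatives by comparing a function with an Euler spline and counting sign changes \citep{kolmogorov,cavaretta}. We borrow this idea. Our cubic $1-6s^2+4s^3$ is a multiple of an Euler polynomial, and the Euler spline is already the extremal function of \citet{hallmeyer}. Our choice of the steepest point is the continuous analogue of choosing the largest component in a diagonal dominance argument, and Lemma~\ref{lem:value} is the usual Hermite estimate for function values, proved by convexity. The contribution here is the proof of Lemma~\ref{lem:slope}, which obtains the sharp derivative bound at all points from one comparison inside one observation interval.

\section{Methods}
We fix the notation in Sec.~\ref{sec:problem} and recall the model in Sec.~\ref{sec:background}. Sec.~\ref{sec:bound} states the error bound, and Sec.~\ref{sec:vector} extends it to vector outputs.

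\subsection{Problem Definition}\label{sec:problem}
A signal $x:[a,b]\to\mathbb R$ is observed at the knots $a=t_0<\dots<t_n=b$, where $n\ge1$. Let $\tau=\max_k(t_{k+1}-t_k)$. We call a function \emph{piecewise $C^4$} if its restriction to each $(t_k,t_{k+1})$ extends to a $C^4$ function on $[t_k,t_{k+1}]$. The uniform norm $\|\cdot\|_\infty$ of its fourth derivative is the maximum over these pieces.

\subsection{Background of CSSC}\label{sec:background}
On each observation interval, the hidden state solves $\mathbf h'=f(\mathbf h)$ up to the right endpoint, starting from a value supplied by the RNN. The output is $o=g(\mathbf h)$. CSSC returns $\hat o=o+c$, where $c$ is a polynomial of degree at most three on each interval, chosen so that
\begin{enumerate}
\item every one-sided limit of $\hat o$ at a knot $t_k$ equals $x(t_k)$, which is also the value $\hat o(t_k)$;
\item $\hat o'$ is continuous across the interior knots;
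\item $\hat o''$ is continuous across the interior knots;
\item $\hat o''(a)=\hat o''(b)=0$.
\end{enumerate}

\subsection{Interpolation Error Bound}\label{sec:bound}
\begin{theorem}\label{thm:main}
Let $x\in C^4[a,b]$, $f\in C^3$ and $g\in C^4$, and let $\hat o=o+c$ satisfy constraints 1--3. Put
\[
K=\|(x-o)^{(4)}\|_\infty,\qquad B=\max_{t\in\{a,b\}}|x''(t)-\hat o''(t)|.
\]
Then
\begin{align}
\|x-\hat o\|_\infty&\le \frac{5}{384}K\tau^4+\frac18B\tau^2,\label{eq:value}\\
\|(x-\hat o)'\|_\infty&\le \frac1{24}K\tau^3+\frac12B\tau.\label{eq:slope}
\end{align}
In particular, if $(x-\hat o)''$ vanishes at $a$ and $b$, then
\begin{equation}\label{eq:original}
\|(x-\hat o)^{(r)}\|_\infty\le C_r\|(x-o)^{(4)}\|_\infty\,\tau^{4-r}\quad(r=0,1),
\qquad C_0=\frac5{384},\quad C_1=\frac1{24}.
\end{equation}
\end{theorem}

Appx.~\ref{app:proof} contains the complete proof. Eq.~(\ref{eq:original}) is the inequality of \citet{shi}. Under constraint~4 we have $B=\max\{|x''(a)|,|x''(b)|\}$, so the endpoint term depends only on the signal and the mesh. The theorem applies equally to any other end condition, such as $c''(a)=c''(b)=0$. With $o=0$ and $B=0$, it gives the Hall--Meyer bounds for $r=0,1$ with second derivative end conditions.

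\medskip\noindent\textbf{Existence and uniqueness.}
The proof does not use a formula for $c$, and it shows as a by-product that $c$ is well defined. Constraints 1--4 are $2n+(n-1)+(n-1)+2=4n$ linear equations in the $4n$ coefficients of $c$. A solution of the homogeneous system falls under Lemma~\ref{lem:slope} with $K=B=0$. It is therefore constant, and it vanishes at the knots, so it is zero. Hence the system has exactly one solution.

\subsection{Extension to Vector Outputs}\label{sec:vector}
Theorem~\ref{thm:main} holds with the same constants for signals in $\mathbb R^d$, with any norm in place of the absolute value. To see this, apply it to $\lambda(x)$, $\lambda(o)$ and $\lambda(c)$ for each linear functional $\lambda$ of dual norm one. This does not increase $K$ or $B$, and the supremum over $\lambda$ gives the claim.

\section{Examples}
In both examples $g=0$ and constraint~4 holds, so $o=0$ and $\hat o$ is the natural cubic spline.

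\subsection{Necessity of the Endpoint Term}\label{sec:counter}
Take $x(t)=t^2$ on any mesh. Then $K=0$, so Eq.~(\ref{eq:original}) would force $\hat o=x$. This is impossible, since $\hat o''(a)=0$ and $x''(a)=2$. Thus smoothness of $x$, $f$ and $g$ alone does not imply Eq.~(\ref{eq:original}).

\subsection{Sharpness of the Constants}
Given $K,B\ge0$, take the two knots $0,\tau$ and the signal
\[
x(t)=\frac K{24}\,(t^4-2\tau t^3+\tau^3t)+\frac B2\,t(\tau-t).
\]
It vanishes at both knots, so $\hat o=0$. Also $x^{(4)}=K$ and $x''(0)=x''(\tau)=-B$. The values $x(\tau/2)$ and $x'(0)$ equal the right-hand sides of Eqs.~(\ref{eq:value}) and~(\ref{eq:slope}), so none of the four constants can be lowered.

\section{Discussion}
\noindent\textbf{Limitations.}
The argument starts from a global maximum, so it yields uniform bounds and does not show that the influence of $B$ decays away from the endpoints. Like the original theorem, it concerns exact observations and exact ODE solutions.

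\medskip\noindent\textbf{Future work.}
\citet{hallmeyer} also bound the second and third derivatives of the spline error. It would be interesting to see whether similar comparisons determine the best constants there.

\section{Conclusion}
We have proved the CSSC error bound, with its sharp constants and the endpoint term it requires, by two polynomial comparisons. Bounding the slope first, at the point where it is largest, removes both the estimates at the knots and the pointwise optimization between them.

\appendix
\section{Proof of the Error Bound}\label{app:proof}
In the two lemmas, $e\in C^2[a,b]$ is any piecewise $C^4$ function that vanishes at all knots, and
\[
K=\|e^{(4)}\|_\infty,\qquad B=\max\{|e''(a)|,|e''(b)|\},\qquad L=\|e'\|_\infty .
\]

\begin{lemma}\label{lem:slope}
$L\le K\tau^3/24+B\tau/2$.
\end{lemma}

\begin{proof}
Suppose instead that $A:=L-B\tau/2>K\tau^3/24$. The cubic
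\[
v(s)=A(1-6s^2+4s^3)+\tfrac12B\tau(1-2s)
\]
has mean zero on $[0,1]$, and satisfies $v(0)=L$, $v(1)=-L$, $v'(0)=-B\tau$ and $v'''=24A>K\tau^3$.

Replacing $e$ by $-e$ if necessary, choose $z$ with $e'(z)=L$. Then $|e''(z)|\le B$, because $e''(z)=0$ unless $z\in\{a,b\}$. Take consecutive knots $p<q$ with $z\in[p,q]$. For $y\in\{p,q\}$ with $y\ne z$, define
\[
\varphi(s)=e'\bigl(z+s(y-z)\bigr)-v(s),\qquad 0\le s\le1 .
\]
Since $|y-z|\le\tau$ and $e'(y)\ge-L$, we have
\[
\varphi(0)=0,\qquad \varphi(1)\ge0,\qquad \varphi'(0)\ge0,\qquad \varphi'''<0 .
\]
If $\varphi(s)\le0$ for some $s\in(0,1)$, the mean value theorem gives $0<s_1<s_2<1$ with $\varphi'(s_1)\le0\le\varphi'(s_2)$. Together with $\varphi'(0)\ge0$, this contradicts the strict concavity of $\varphi'$. Hence $\varphi>0$ on $(0,1)$.

Since $v$ has mean zero, $e'$ has positive mean between $z$ and $y$. This holds on each side of $z$ in $[p,q]$ that has positive length. Therefore $0<\int_p^q e'=e(q)-e(p)=0$, a contradiction.
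\end{proof}

\begin{lemma}\label{lem:value}
$\|e\|_\infty\le L\tau/4+K\tau^4/384$.
\end{lemma}

\begin{proof}
Between consecutive knots $p<q$, put
\[
\omega(t)=(t-p)(q-t),\qquad Q=\frac{L\,\omega}{q-p}+\frac{K\omega^2}{24},
\]
and let $u=Q\pm e$, with either sign. Since $Q'(p)=L$, $Q'(q)=-L$ and $Q^{(4)}=K$, we have
\[
u(p)=u(q)=0,\qquad u'(p)\ge0\ge u'(q),\qquad u^{(4)}\ge0 .
\]
If $u$ is negative somewhere, the mean value theorem gives $p<\xi<\eta<q$ with $u'(\xi)<0<u'(\eta)$. Applied to $u'$ on $[p,\xi]$, $[\xi,\eta]$ and $[\eta,q]$, it then gives three successive points where $u''$ is negative, positive and negative. This contradicts the convexity of $u''$. Hence $|e|\le Q$ on $[p,q]$, and the claim follows from $0\le\omega\le(q-p)^2/4$ and $q-p\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $f\in C^3$, a solution of $\mathbf h'=f(\mathbf h)$ that is $C^j$ with $j\le3$ is also $C^{j+1}$. Thus $\mathbf h$ and $o=g(\mathbf h)$ are piecewise $C^4$, and so is $e=x-o-c$. On each piece $c^{(4)}=0$, so $e^{(4)}=(x-o)^{(4)}$. By constraints 1--3, $e$ belongs to $C^2[a,b]$ and vanishes at all knots. Lemma~\ref{lem:slope} now gives Eq.~(\ref{eq:slope}), and Lemma~\ref{lem:value} gives
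\[
\|e\|_\infty\le\frac\tau4\Bigl(\frac{K\tau^3}{24}+\frac{B\tau}2\Bigr)+\frac{K\tau^4}{384}
=\frac5{384}K\tau^4+\frac18B\tau^2,
\]
which is Eq.~(\ref{eq:value}). Eq.~(\ref{eq:original}) is the case $B=0$.
\end{proof}

\end{document}
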